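# The Memory Cost of Heisenberg-Limited Tomography and Hamiltonian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest known algorithms that learn a mixed state or a Hamiltonian from a state-preparation unitary use at least one ancilla qubit per unknown parameter. We determine when these qubits are needed. Consider algorithms with $S$ qubits and unlimited classical memory that query a unitary preparing a purification of the state, and its inverse. We show that at high precision, learning a rank-$r$ state in dimension $d$ to trace-norm error $\epsilon$ takes $\widetilde\Theta\big((dr+r^3/\sqrt S)/\epsilon\big)$ queries. Logarithmically many qubits therefore attain the optimal rate when $r\le\sqrt d$, while about $r^4/d^2$ qubits are needed for larger ranks. We also show that for every choice of $M$ orthonormal terms, learning a Hamiltonian in the 2-norm from its Gibbs state takes $\widetilde\Theta\big((M+M^{3/2}/\sqrt S)/\epsilon\big)$ queries. In the same access model, the pseudo-Choi state of Castaneda and Wiebe needs only $\widetilde O(M/\epsilon)$ queries, with a workspace proportional to the size of the oracle.

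## 1 Introduction

Castaneda and Wiebe [1] gave two algorithms that learn an $M$-term Hamiltonian on $n$ qubits from its pseudo-Choi state. The first uses classical shadows, $O(n)$ qubits and $\widetilde O(M/\epsilon^2)$ state preparations. The second uses quantum mean estimation [2] and needs only $\widetilde O(M/\epsilon)$ preparations, but it keeps a quantum register for every term. State tomography faces a more extreme version of this choice. The $\widetilde O(dr/\epsilon)$-query algorithm of van Apeldoorn et al. [3] keeps a register for every matrix entry, so its workspace is exponential in the number of qubits being studied.

We ask whether this memory is necessary, and find that the answer depends on how the unknown parameters enter the state. A parameter that moves the support of the state produces a small amplitude outside our current estimate of the support. That amplitude can be amplified with few qubits. A parameter that changes the state within its support produces no such signal, and we prove that learning many such parameters at the optimal rate requires a large quantum memory.

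A rank-$r$ state has $O(dr)$ parameters of the first kind and about $r^2$ of the second, which accounts for the two terms in our tomography bound. The reduced pseudo-Choi state stores the Hamiltonian in its support, whereas a Gibbs state has full support. This gives a provable advantage of pseudo-Choi states over thermal states as a learning resource.

Section 2 states the problems and results. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 discusses applications and prior work, and Section 6 concludes. The main technical lemma is proven in Appendix A.

## 2 Problem Statements and Summary of Results

Throughout, $d=2^n$, $|\Phi\rangle=d^{-1/2}\sum_k|k\rangle|k\rangle$, and $\|\cdot\|$ is the operator or Euclidean norm. The letters $C$ and $\gamma$ denote sufficiently large and sufficiently small absolute constants, which may change between occurrences. A tilde hides powers of the logarithm of the displayed bound.

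**Definition 1 (Purified Oracle).** A purified oracle for a state $\rho$ is a unitary $U$, acting on the system and $q$ further qubits, such that $U|0\rangle$ purifies $\rho$. A query is a controlled application of $U$ or $U^\dagger$. An algorithm must succeed with probability at least $2/3$ for every such $U$.

**Definition 2 (Algorithm with $S$ Qubits).** The algorithm holds $S$ qubits, including those on which the oracle acts. Between queries it applies an arbitrary quantum instrument with finitely many outcomes, chosen as a function of all earlier outcomes. Its output is a function of the outcomes.

Classical memory and computation are free in this model, as are mid-circuit measurements, resets and coherent lookups into classical tables.

**Definition 3 (Learning Problems).** In *rank-$r$ tomography*, $\rho$ is a state on $\mathbb C^d$ of rank at most $r$, and we must output $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\epsilon$.

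In *Hamiltonian learning*, we know traceless Hermitian unitaries $H_1,\dots,H_M$ with $\mathrm{Tr}(H_jH_k)=d\,\delta_{jk}$. We are promised that $H=\mathbf c\cdot\mathbf H:=\sum_jc_jH_j$ satisfies $\|H\|\le1$, and we must output $\hat{\mathbf c}$ with $\|\hat{\mathbf c}-\mathbf c\|\le\epsilon$. The resource is a purified oracle for one of the states

$$\rho_{\rm G}=\frac{e^{-H}}{\mathrm{Tr}\,e^{-H}},\qquad \rho_{\rm PC}=\frac1{d\alpha^2}\begin{pmatrix}H^2&H\\H&I\end{pmatrix},\qquad \alpha^2=1+\|\mathbf c\|^2 .$$

The inverse temperature or evolution time is absorbed into $H$. The state $\rho_{\rm PC}$ is the pseudo-Choi state with its reference system traced out. It is the resource used by the mean-estimation algorithm of [1].

### 2.1 Main Results

In Theorems 4 and 5 we assume that $q\ge C\log(d/\epsilon)$ and $S\ge Cq$.

**Theorem 4 (Tomography with $S$ Qubits).** *For $\epsilon\le\gamma d^{-9}$, the query complexity of rank-$r$ tomography with $S$ qubits is*

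$$N\in\widetilde\Theta\left(\frac{dr}{\epsilon}+\frac{r^3}{\epsilon\sqrt S}\right).$$

*The lower bound loses no logarithmic factor and needs only $\epsilon\le\gamma r^{-3}$. For $r=d$, the upper bound holds for every $\epsilon\le1$.*

Take $q=\Theta(\log(d/\epsilon))$. For $r\le\sqrt d$, the rate of [3] is then attained with $O(\log(d/\epsilon))$ qubits. For $r=d$, that rate requires $\widetilde\Omega(d^2)$ qubits, and a logarithmic workspace forces $\widetilde\Theta(d^3/\epsilon)$ queries.

**Theorem 5 (Hamiltonian Learning from Gibbs States).** *For every choice of the terms and every $\epsilon\le\gamma M^{-3/2}$, the query complexity of Hamiltonian learning from $\rho_{\rm G}$ with $S$ qubits is*

$$N\in\widetilde\Theta\left(\frac{M}{\epsilon}+\frac{M^{3/2}}{\epsilon\sqrt S}\right).$$

*The lower bound loses no logarithmic factor.*

**Theorem 6 (Hamiltonian Learning from Pseudo-Choi States).** *Hamiltonian learning from $\rho_{\rm PC}$ can be solved with $O(n+q)$ qubits and*

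$$N\in\widetilde O\left(\frac M\epsilon+M^{3/2}\right)$$

*queries. Given instead controlled access to $e^{\pm iHt}$ with $t\le1/2$, it can be solved with $O(n)$ qubits and $\widetilde O(M/(t\epsilon))$ queries.*

The first bound is $\widetilde O(M/\epsilon)$ whenever $\epsilon\le M^{-1/2}$. The second matches the best query bound of [1] without its $M$ extra registers.

## 3 Learning with Few Qubits

### 3.1 Subroutines

We say that a matrix is *encoded at cost $k$* if it is the block, between two known subspaces, of a unitary circuit that makes $k$ queries. A vector counts as a matrix with one column. Known contractions cost nothing, taking adjoints preserves the cost, and costs add under products and averages. We nest these operations only a constant number of times, so all our encodings use $O(n+q)$ qubits.

**Lemma 7 (Uniform Amplification [4, Theorem 30]).** *Let $K\ge1$ and $\|A\|\le1/2$. If $A/K$ is encoded at cost $k$, then a matrix within $\delta$ of $A$ is encoded at cost $O(kK\log(K/\delta))$, using $O(1)$ more qubits.*

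We always take $\delta$ polynomially smaller than the accuracy required of the encoded object, and do not mention it further.

**Lemma 8 (Vector Estimation).** *A vector $v\in\mathbb C^m$ encoded at cost $k$ can be estimated to error $\epsilon\le1$, with failure probability $\delta$, using $\widetilde O(km/\epsilon)\log(2/\delta)$ queries and $O(\log 2m)$ more qubits.*

*Proof.* First consider constant error. Controlled on a qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$, either run the encoding or prepare the uniform superposition of the $m$ basis vectors. Measure the control in the $X$ basis and the remainder in a basis extending those vectors. On outcome $(\pm,j)$ output $\pm\sqrt m\,e_j$, and otherwise output $0$. This estimator has mean $\mathrm{Re}\,v$ and second moment at most $m$. The $Y$ basis gives $\mathrm{Im}\,v$ in the same way. Hence $O(m)$ samples give constant error. To boost the success probability, repeat and select an estimate that is close to a majority of the others.

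Now suppose we know $\hat v$ in the unit ball with $\|v-\hat v\|\le\eta$. Encode $(v-\hat v)/2$, amplify it to $(v-\hat v)/(2\eta)$, and estimate that vector to error $1/4$. Updating $\hat v$ and projecting onto the unit ball halves $\eta$. The costs of successive rounds form a geometric series, up to logarithms. ∎

**Lemma 9 (Mean Estimation in Batches [2]).** *If $S\ge C(n+q+\log(m/\epsilon))$, then $m$ observables of norm at most $1$ can each be estimated to error $\epsilon$ with $S$ qubits and $\widetilde O\big((\sqrt m+m/\sqrt S)/\epsilon\big)$ queries.*

*Proof.* Theorem 1 of [2] estimates $b$ observables with $\widetilde O(\sqrt b/\epsilon)$ queries and $O(b\log(1/\epsilon)+n+q)$ qubits. Use the largest batches that fit, and take medians of repeated runs. ∎

### 3.2 Learning from Pseudo-Choi States

The algorithm amplifies the residual signal and the map that decodes it separately, so that their costs add.

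*Proof of Theorem 6.* Every purification of $\rho_{\rm PC}$ has the form $(H|\phi\rangle|0\rangle+|\phi\rangle|1\rangle)/\alpha$, where $|\phi\rangle$ is an unknown purification of $I/d$. The vectors $H_j|\phi\rangle$ are orthonormal, so $\mathcal D=\sum_j|j\rangle\langle\phi|H_j$ has norm $1$.

The vector $|\phi\rangle/\alpha$ is encoded at cost $1$. Composing its adjoint with the known isometry $M^{-1/2}\sum_j|j\rangle\otimes H_j$ encodes $\mathcal D/(\alpha\sqrt M)$. By Lemma 7, $\mathcal D/(2\alpha)$ is encoded at cost $\widetilde O(\sqrt M)$.

Suppose that $\hat H=\hat{\mathbf c}\cdot\mathbf H$ satisfies $\|\hat H\|\le1$ and $\|\mathbf c-\hat{\mathbf c}\|\le\eta$. Initially $\hat{\mathbf c}=0$ and $\eta=1$. Applying the contraction $(I\otimes\langle0|-\hat H\otimes\langle1|)/2$ to the purification encodes $(H-\hat H)|\phi\rangle/(2\alpha)$. Amplify this vector by $1/\eta$ and apply $\mathcal D/(2\alpha)$. This encodes

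$$\frac{\mathbf c-\hat{\mathbf c}}{4\alpha^2\eta}\quad\text{at cost }\widetilde O\big(1/\eta+\sqrt M\big).$$

With $\widetilde O(M)$ uses of this encoding, Lemma 8 gives a real vector $v$ within $\eta/4$ of $(\mathbf c-\hat{\mathbf c})/\alpha^2$. Since $1\le\alpha^2\le2$, we have $\|\mathbf c-\hat{\mathbf c}-v\|\le3\eta/4$. Projecting $\hat{\mathbf c}+v$ onto the convex set where $\|\hat H\|\le1$ does not increase the error. Repeating until $\eta\le\epsilon$ proves the first claim.

For the second claim, Corollary 71 of [4] encodes $2tH/\pi$ at logarithmic cost. Applying it to $|\Phi\rangle$ encodes $2t\mathbf c/\pi$ in the known basis $H_j|\Phi\rangle$, and Lemma 8 finishes the proof. ∎

### 3.3 Tomography

*Proof of the upper bound in Theorem 4.* Write $U|0\rangle=|A\rangle\!\rangle:=\sum_{k,l}A_{kl}|k\rangle|l\rangle$, so that $\rho=AA^\dagger$.

We begin with a general observation. Suppose a vector $|A_1\rangle\!\rangle$ is encoded at cost $k$. Appending $|\Phi\rangle$ and projecting onto $|A_1\rangle\!\rangle$ encodes the map $\overline{A_1}/\sqrt d$ at the same cost, as in [5]. Applied to the second register of a vector $|A_2\rangle\!\rangle$, this map gives $|A_2A_1^\dagger\rangle\!\rangle/\sqrt d$. Taking $A_2=A_1$ and using Lemma 8 with error $\epsilon'/d$, we learn $A_1A_1^\dagger$ to trace-norm error $\epsilon'\le1$ with

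$$\widetilde O(kd^3/\epsilon')\tag{1}$$

queries.

Set $\lambda_1=d^{-5}/8$ and $\lambda_2=d^{-7}/8$. The algorithm has four steps.

**Step 1: a coarse estimate.** By (1), $\widetilde O(d^{10})$ queries give a state $\rho_0$ of rank at most $r$ with $\|\rho-\rho_0\|_1\le\lambda_2$. Let $\Pi_h,\Pi_m,\Pi_l$ be its spectral projectors for the intervals $[\lambda_1,1]$, $[\lambda_2,\lambda_1)$ and $[0,\lambda_2)$. Put $\Pi_+=\Pi_h+\Pi_m$ and $\Pi_-=\Pi_m+\Pi_l$.

**Step 2: the block $\Pi_+\rho\Pi_+$.** The range of $\Pi_+$ lies in a known subspace whose dimension $k\le2r$ is a power of two. Estimate the $k^2$ Pauli operators on that subspace to error $\epsilon/k$. This gives Frobenius error at most $\epsilon/\sqrt k$, and hence trace-norm error at most $\epsilon$. By Lemma 9 the cost is $\widetilde O((r^2+r^3/\sqrt S)/\epsilon)$.

**Step 3: the block $\Pi_-\rho\Pi_-$.** We have $\|\Pi_-A\|_F^2\le2d\lambda_1=d^{-4}/4$. Thus $d^2|\Pi_-A\rangle\!\rangle$ is encoded at cost $\widetilde O(d^2)$. Applying (1) with $\epsilon'=d^4\epsilon$ gives this block to error $\epsilon$ with $\widetilde O(d/\epsilon)$ queries.

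**Step 4: the block $\Pi_l\rho\Pi_h$.** We have $\|\Pi_lA\|_F^2\le2d\lambda_2=d^{-6}/4$. Thus $d^3|\Pi_lA\rangle\!\rangle$ is encoded at cost $\widetilde O(d^3)$.

Let $T=\rho_0^{-1/2}\Pi_h$. Then $\|T\|\le\lambda_1^{-1/2}$ and $\|TA\|^2=\|T\rho T\|\le2$. The map $\sqrt{\lambda_1/d}\;\overline{TA}$ is encoded at cost $1$, so $\overline{TA}/3$ is encoded at cost $\widetilde O(d^3)$. Composing the two encodings gives

$$\tfrac13d^3\,|\Pi_l\rho T\rangle\!\rangle\quad\text{at cost }\widetilde O(d^3).$$

This vector lies in a known subspace of dimension at most $dr$. Lemma 8 with error $d^3\epsilon/3$ therefore gives $\Pi_l\rho T$ to Frobenius error $\epsilon$, using $\widetilde O(dr/\epsilon)$ queries. Multiply on the right by $\rho_0^{1/2}$, whose Frobenius norm is $1$. This gives $\Pi_l\rho\Pi_h$ to trace-norm error $\epsilon$.

Finally,

$$\rho=\Pi_+\rho\Pi_++\Pi_-\rho\Pi_--\Pi_m\rho\Pi_m+\Pi_l\rho\Pi_h+\Pi_h\rho\Pi_l ,$$

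so the total error is at most $5\epsilon$, and we rescale $\epsilon$. The cost of Step 1 is $\widetilde O(d/\epsilon)$ when $\epsilon\le d^{-9}$. For $r=d$, Step 2 on the whole space suffices. ∎

### 3.4 Learning from Gibbs States

*Proof of the upper bound in Theorem 5.* We use strong convexity of the log-partition function, as in [6]. The second derivative of $\log\mathrm{Tr}\,e^{-\mathbf c\cdot\mathbf H}$ in the direction $v$ is

$$\int_0^1\mathrm{Tr}\big(\rho_{\rm G}^sY\rho_{\rm G}^{1-s}Y\big)\,ds,\qquad Y=v\cdot\mathbf H-\mathrm{Tr}(\rho_{\rm G}\,v\cdot\mathbf H)I.$$

This is at least $e^{-2}\|v\|^2$, because $\rho_{\rm G}\ge e^{-2}I/d$. On the convex set $\|H\|\le1$, the vector $\mathbf c$ is therefore an $e^2$-Lipschitz function of the means $\mathrm{Tr}(\rho_{\rm G}H_j)$. Estimate each mean to error $\epsilon/(2e^2\sqrt M)$ by Lemma 9, and output the admissible vector whose means are closest to the estimates. ∎

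## 4 Query Complexity Lower Bounds

The memory-dependent terms in Theorems 4 and 5 both follow from the next result. For $\theta$ near $0$ in $\mathbb C^M$, let

$$R(\theta)=e^{\theta\cdot\mathbf H/2}\big(d^{-1}\mathrm{Tr}\,e^{\theta\cdot\mathbf H}\big)^{-1/2}.$$

For real $\theta$, the matrix $\rho_\theta=R(\theta)^2/d$ is a Gibbs state.

**Theorem 10 (Query–Memory Tradeoff).** *There is an absolute constant $\Lambda$ such that the following holds. Let $0<\sigma\le\gamma M^{-2}$ and $q\ge n+C\log(1/\sigma)$. Suppose an algorithm with $S$ qubits makes $N$ queries to a purified oracle for $\rho_\theta$, where $\theta\in[-\sigma,\sigma]^M$. Suppose it outputs a set of volume at most $(2\sigma/\Lambda)^M$ that contains $\theta$ with probability at least $2/3$. Then*

$$N\ge\frac{\sqrt{M\lceil M/S\rceil}}{\sigma}.$$

In the proof we may assume $1\le N<M/\sigma$. We cut the computation into $B=\lceil M/S\rceil$ blocks and bound the information gained in each block.

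### 4.1 The Hard Oracles

Let $D=2^{q-n}-1$. The assumption on $q$ gives $D\ge(6MN)^9$. A *frame* is a list $g=(g_1,\dots,g_D)$ of $d\times d$ signed permutation matrices, and we choose it uniformly at random. Define

$$|\psi(\theta,g)\rangle=\frac1{\sqrt D}\sum_{u=1}^D\big(R(\theta)\otimes g_u\big)|\Phi\rangle\,|u\rangle,$$

$$U(\theta,g)=I-\big(|0\rangle-|\psi(\theta,g)\rangle\big)\big(\langle0|-\langle\psi(\bar\theta,g)|\big).$$

The all-zero state $|0\rangle$ has $u=0$, so it is orthogonal to $|\psi\rangle$. For real $\theta$, the operator $U(\theta,g)$ is a purified oracle for $\rho_\theta$ and equals its own inverse. It is also holomorphic in $\theta$.

The next lemma limits how fast a computation can grow when $\theta$ is moved in a random complex direction. Write $\mu=M\sigma$, and let $\circ$ denote the entrywise product.

**Lemma 11 (Growth Bound).** *Let $\mu\le\gamma$ and $D\ge L^3$. Let $v(\theta,g)$ be obtained from a fixed unit vector by $L$ controlled applications of $U(\theta,g)$, interleaved with fixed isometries. For $\theta\in[-\sigma,\sigma]^M$ and $\zeta\in\mathbb C^M$ with $\|\zeta\|_\infty\le3\sigma$,*

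$$\mathbb E_{g,s}\|v(\theta+s\circ\zeta,g)\|^2\le\exp\big(C(1+\mu^2L+\sigma^2L^2)\big),$$

*where $s$ is uniform in $\{\pm1\}^M$.*

The proof is in Appendix A. What matters is that the term $\sigma^2L^2$ carries no factor of $M$, although all $M$ parameters are perturbed.

### 4.2 Refreshing the Frame

Take $\theta$ uniform in $[-\sigma,\sigma]^M$. By recording finer outcomes, we may assume that each outcome of each instrument has a single Kraus operator. By averaging, we may assume that the initial state is a fixed unit vector $\chi$.

Pad the algorithm to $B$ blocks of $L=\lceil N/B\rceil$ steps, where a step is a query followed by an instrument. Let $z_b$ be the outcomes of block $b$, and let $A_b(z_{\le b};\theta,g)$ be the product of its queries and Kraus operators. Define

$$F_1(z_1;\theta)=\mathbb E_g\|A_1\chi\|^2,\qquad F_b(z_{\le b};\theta)=2^{-S}\,\mathbb E_g\|A_b\|_F^2\quad(b\ge2).$$

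For real $\theta$, each $F_b$ is a probability distribution on $z_b$. For $b\ge2$ it describes the block run on a maximally mixed memory with a new random frame. The actual algorithm sees the same frame in every block, and the next lemma removes this difference.

**Lemma 12 (Refreshing).** *There is a law $P$ for $(\theta,z)$, with $\theta$ uniform, that is within total variation distance $1/6$ of the true law and satisfies*

$$P(z_1\mid\theta)=F_1,\qquad P(z_b\mid z_{<b},\theta)\le2^SF_b\quad(b\ge2).$$

*Proof.* There is nothing to prove if $B=1$, so let $S<M$. We run block $b$ with a frame $g^{(b)}$ that is uniform conditional on $(\theta,z_{<b})$. The first frame is uniform and independent of $\theta$. We construct the others inductively.

Whatever the frame and the incoming state, the probability of $z_b$ is at most

$$\prod_{i=1}^L\|K_i\|^2\le2^{SL}\prod_{i=1}^L2^{-S}\|K_i\|_F^2,$$

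where the $K_i$ are the Kraus operators of the block. The last product is a distribution on $z_b$ that does not depend on the frame. Hence $I(g^{(b)}:z_b\mid\theta,z_{<b})\le SL\ln2$. This quantity is the expected relative entropy between the posterior law of $g^{(b)}$ and the uniform law.

Marton's inequality [7] states that a law at relative entropy $h$ from a product measure on $D$ coordinates can be coupled to that measure with expected Hamming distance at most $\sqrt{Dh/2}$. Draw $g^{(b+1)}$ from $g^{(b)}$ using this coupling. It is then uniform conditional on $(\theta,z_{\le b})$.

Changing $k$ entries of the frame moves $|\psi\rangle$ by at most $2\sqrt{k/D}$, and moves $U$ by at most $2\sqrt2$ times that. By Jensen's inequality,

$$\mathbb E\|U(\theta,g^{(b+1)})-U(\theta,g^{(b)})\|\le6(SL/D)^{1/4}.$$

Let $P$ be the law of this process. Replace its queries by queries with frame $g^{(1)}$, one at a time, starting from the last. At each replacement the history still follows the refreshed process. The distance from the true law is therefore at most

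$$6B^2L(SL/D)^{1/4}\le6M^2N(MN/D)^{1/4}\le1/6 .$$

Finally, the state $\chi_b$ entering block $b$ may be correlated with $g^{(b)}$, but $\|A_b\chi_b\|^2\le\|A_b\|_F^2$ holds regardless. Averaging over the conditionally uniform frame gives the claim. ∎

### 4.3 Bounding the Information

*Proof of Theorem 10.* We work under $P$, where the success probability is at least $1/2$. If $\theta$ and $z$ were independent, it would be at most $\Lambda^{-M}$. Data processing gives

$$I(\theta:z)\ge\tfrac12M\ln\Lambda-\ln2.\tag{2}$$

Let $F(z;\theta)=\prod_bF_b$, and let $\bar F(z)$ be the average of $F(z;\theta')$ over $\theta'\in[-3\sigma,3\sigma]^M$. Since $\bar F$ is a probability distribution, Lemma 12 gives

$$I(\theta:z)\le\mathbb E\ln\frac{P(z\mid\theta)}{\bar F(z)}\le S(B-1)\ln2+\mathbb E\ln\frac{F(z;\theta)}{\bar F(z)}.\tag{3}$$

Let $\eta$ be uniform in $[-\sigma,\sigma]^M$ and independent of $(\theta,z)$. Put

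$$f(\omega)=\ln\frac{F(z;\theta+\omega\eta)}{F(z;\theta)}.$$

For fixed $\theta$ and $\omega\in[1,2]$, the law of $\theta+\omega\eta$ has density at most $3^M$ with respect to the uniform law on the larger cube. Jensen's inequality therefore gives

$$\ln\frac{F(z;\theta)}{\bar F(z)}\le M\ln3-\mathbb E_\eta f(\omega)\qquad(1\le\omega\le2).\tag{4}$$

Each $F_b(z_{\le b};\theta+\omega\eta)$ is a sum of squared moduli of holomorphic functions of $\omega$. Hence $f$ is subharmonic near the disc $|\omega|\le3$, and $f(0)=0$.

Consider the harmonic measure at $0$ of the slit disc $\{|\omega|<3\}\setminus[1,2]$. It has the form $p\nu_1+(1-p)\nu_2$, where $\nu_1$ is a probability measure on the slit, $\nu_2$ is one on the circle, and $p>0$ is an absolute constant. A subharmonic function is bounded by its average against harmonic measure [8], so

$$-\int f\,d\nu_1\le\frac{1-p}{p}\int f\,d\nu_2.\tag{5}$$

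Now fix $|\omega|=3$ and condition on $(\theta,z_{<b})$. For $b\ge2$, Jensen's inequality and Lemma 12 give

$$\mathbb E_{z_b,\eta}\ln\frac{F_b(z_{\le b};\theta+\omega\eta)}{F_b(z_{\le b};\theta)}\le S\ln2+\ln\mathbb E_\eta\sum_{z_b}F_b(z_{\le b};\theta+\omega\eta).$$

The sum equals $\mathbb E_g\|v(\theta+\omega\eta,g)\|^2$, where $v$ runs the block on half of a maximally entangled state and stores the outcomes coherently. The law of $\eta$ is invariant under sign changes, so Lemma 11 bounds the last term. The first block obeys the same bound without the term $S\ln2$.

Sum over the blocks and combine the result with (3)–(5). We obtain

$$I(\theta:z)\le C\big(M+S(B-1)+B(1+\mu^2L+\sigma^2L^2)\big)\le C\Big(M+\frac{\sigma^2N^2}{B}\Big).$$

The second inequality uses $S(B-1)<M$, $B\le M$, $L\le N/B+1$ and $\mu^2N\le M^3\sigma\le M$. For $\Lambda$ large enough, comparison with (2) forces $\sigma^2N^2\ge MB$. ∎

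### 4.4 Completing the Main Theorems

*Proof of the lower bound in Theorem 5.* Put $\theta=-\mathbf c$. A Euclidean ball of radius $\epsilon$ has volume at most $(5\epsilon/\sqrt M)^M$. Apply Theorem 10 with $\sigma=3\Lambda\epsilon/\sqrt M$. The assumption on $\epsilon$ gives the required bound on $\sigma$, and also gives $\|H\|\le M\sigma\le1$ throughout the cube. ∎

For tomography we use Urysohn's inequality [9]. For a convex body $\mathcal K\subset\mathbb R^m$ and a standard Gaussian vector $G$, it states that

$$\mathrm{vol}(\mathcal K)^{1/m}\le\frac Cm\,\mathbb E\sup_{v\in\mathcal K}G\cdot v.\tag{6}$$

*Proof of the lower bound in Theorem 4.* We treat the two terms separately.

**The term $r^3/(\epsilon\sqrt S)$.** For $r=1$ the other term dominates, so let $r\ge2$. Let $k$ be the largest power of two with $k\le r$. Take the terms to be the $M=k^2-1$ nonidentity Pauli operators on $\mathbb C^k\subset\mathbb C^d$, and take $\sigma=C\Lambda\epsilon/k$. The assumption $\epsilon\le\gamma r^{-3}$ gives the required bound on $\sigma$. It also gives

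$$\|\rho_\theta-(I+\theta\cdot\mathbf H)/k\|_1\le C\mu^2\le\epsilon .$$

The values of $\theta$ for which a given output is correct therefore lie in a translate of $\mathcal K=\{v:\|v\cdot\mathbf H\|_1\le4k\epsilon\}$.

For $v\in\mathcal K$ we have $G\cdot v\le4\epsilon\|G\cdot\mathbf H\|$. The matrix $G\cdot\mathbf H$ is the traceless part of a GUE matrix whose entries have variance $k$, so its expected norm is $O(k)$. By (6), $\mathrm{vol}(\mathcal K)^{1/M}\le C\epsilon/k$. Theorem 10 now gives $N\in\Omega(r^3/(\epsilon\sqrt S))$.

**The term $dr/\epsilon$.** This bound does not involve memory, and follows from a standard dimension count. Let $k=\min(r,d/2)$ and $m=k(d-k)$. Consider the purifications $|A\rangle\!\rangle$ with

$$A=\begin{pmatrix}x_0I_k/\sqrt k\\X\end{pmatrix},\qquad X\in\mathbb R^{(d-k)\times k},\qquad x_0^2+\|X\|_F^2=1,\qquad x_0\ge1/\sqrt2.$$

Choose $Z=x_0X$ uniformly in the Frobenius ball of radius $1/2$. Place $|A\rangle\!\rangle$ orthogonally to $|0\rangle$, and let the oracle be the reflection exchanging the two.

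With all measurements deferred, the final state is a polynomial of degree at most $2N$ in $(x_0,X)$. After eliminating $x_0^2$, we see that all final states lie in one subspace of dimension at most $2\binom{m+2N}{m}$.

The off-diagonal block of $\rho$ is $Z/\sqrt k$, so a given output is correct only for $Z$ in a trace-norm ball of radius $\sqrt k\epsilon$. A Gaussian matrix of this shape has expected norm at most $2\sqrt d$. By (6), that ball has probability at most $(C\epsilon)^m$.

Compress the final measurement to the subspace above. The probability of each outcome is at most the trace of its measurement operator, and these traces sum to the dimension. Therefore

$$\frac23\le2\Big(e\big(1+\tfrac{2N}m\big)\Big)^m(C\epsilon)^m,$$

which gives $N\in\Omega(dr/\epsilon)$. ∎

## 5 Applications

### 5.1 Dense Local Models

Consider a model with $M=\Theta(n^k)$ Pauli terms, where $k\ge2$ is fixed. Let $\epsilon$ be a sufficiently small inverse polynomial in $n$, and let both $q$ and $S$ be $\Theta(n)$. Learning from the Gibbs state takes $\widetilde\Theta(n^{(3k-1)/2}/\epsilon)$ queries, while learning from the pseudo-Choi state takes $\widetilde O(n^k/\epsilon)$. For the terms of the Sherrington–Kirkpatrick model considered in [1], these costs are $n^{5/2}/\epsilon$ and $n^2/\epsilon$, up to logarithms.

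### 5.2 Prior Work

The closest algorithms are those of [1–3], which all use quantum gradient estimation. Huggins et al. [2] observed that space can be traded for queries, and Wada et al. [10] reduced the workspace to a constant number of qubits per observable. The lower bounds in these papers do not depend on the number of qubits. We know of no published memory-dependent lower bound for tomography or Hamiltonian learning from a purified oracle with inverse queries.

Lemma 8 is a form of iterative refinement, and we do not claim it as new. Related refinements appear in the unitary estimation algorithm of Haah et al. [11] and in Zhao's use of residual pseudo-Choi states [12]. What Section 3 adds is the separate amplification of a residual and its decoder when the purification is unknown.

More is known when only copies of the state are available. Chen, Cotler, Huang and Li [13] separate learners with and without quantum memory. Chen, Li and Liu [14] show that tomography with $t$-copy measurements takes $\widetilde\Theta(d^3/(\sqrt t\,\epsilon^2))$ copies for a range of $t$. These bounds do not cover inverse queries. A memory lower bound at the Heisenberg limit is proven in [15], for nonadaptive tomography of unitaries.

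Cutting a computation into blocks and replacing its memory by the maximally mixed state is standard in time–space tradeoffs [16, 17]. The tradeoffs of [17] and of recent work such as [18] charge for the whole workspace. Here the classical record is free and can hold the entire answer, which is why Lemma 12 and the subharmonic argument are needed. Appendix A purifies a random oracle in the manner of Zhandry [19], and its weight is modelled on the polaron transformation of many-body physics.

## 6 Conclusion and Outlook

We have determined, up to logarithms, how the number of qubits affects the query complexity of high-precision tomography and of Hamiltonian learning from Gibbs states. Pseudo-Choi states avoid this cost because the Hamiltonian determines their support.

The results have three limitations. First, they count queries and not gates. Second, the lower bounds rely on the purification being unknown, so they do not apply to an oracle promised to prepare the thermofield double state. Third, the bounds are shown to match only for inverse-polynomially small $\epsilon$, and we have not optimized the exponents. The complexity at constant precision remains open.

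## Appendix A: Proof of Lemma 11

We store the frame and the signs in quantum registers, and then construct a weighted norm in which each query is nearly a contraction. The notation $O(x)$ also stands for an operator or vector of norm at most $Cx$.

### A.1 Purifying the randomness

Let $\mathcal G$ be the group of signed permutation matrices, with its uniform measure. Replace each $g_u$ by a *cell* $L^2(\mathcal G)\otimes\mathbb C^M$. Its first factor starts in the constant function. Its second factor, the *label*, starts in $|+\rangle=M^{-1/2}\sum_j|j\rangle$. Replace each sign $s_j$ by a qubit that starts in $|0\rangle$, on which $s_j$ acts as the Pauli operator $X_j$. The expectation in the lemma is then the squared norm of the final vector.

Let $V_u$ multiply cell $u$ by the vector-valued function $(I\otimes g_u)|\Phi\rangle$ and project its label onto $|+\rangle$. The labels remain $|+\rangle$ throughout the computation, so this projection changes nothing. A query acts as $I-w(\zeta)w(\bar\zeta)^\dagger$, where

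$$w(\zeta)=|0\rangle-R(\theta+\zeta\circ X)\,D^{-1/2}\sum_u|u\rangle V_u .$$

A control qubit only tensors $w$ with a projector. This affects none of the estimates below, so we omit it.

Let $P_u$ project cell $u$ onto the constant function, in which case we call the cell *empty*. Each query changes at most two cells, so at most $2L$ cells are ever nonempty. Put $J=D^{-1/2}\sum_u|u\rangle V_uP_u$. For every operator $Y$ on the system,

$$J^\dagger YJ=\frac{\mathrm{Tr}\,Y}{d}\,J^\dagger J,\qquad J^\dagger J\le I.\tag{7}$$

The matrix-entry functions $\sqrt d\,g_{kl}$ are orthonormal in $L^2(\mathcal G)$ and orthogonal to the constants. Let $\check H_j$ send $g_{kl}$ to $\sum_{l'}(H_j)_{ll'}g_{kl'}$ and vanish on the orthogonal complement of these functions. It is Hermitian and has norm $1$. Acting on cell $u$, it satisfies $\check H_jV_uP_u=H_jV_uP_u$.

The $\check H_j$ need not commute, and the labels are there to repair this. On cell $u$ define

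$$\tau_j^u=M\check H_j\otimes|j\rangle\langle j|.$$

These Hermitian operators all commute, and they satisfy $\sum_j|\tau_j^u|\le M$ and $\tau_j^uP_u=0$. Let $Q_u=I-|+\rangle\langle+|$ act on the label of cell $u$. Since $\langle+|\tau_j^u|+\rangle=\check H_j$,

$$\tau_j^uV_uP_u=H_jV_uP_u+Q_u\tau_j^uV_uP_u.\tag{8}$$

Finally, define the commuting operators $x_j=\sum_u\tau_j^u$.

### A.2 The weight

Let $a=|0\rangle\langle1|$. For real $x$ and $|\kappa|\le10$, put $h=\tanh(\sigma x)$ and define, on sign qubit $j$,

$$W_j(x)=e^{\kappa(a^\dagger a+h^2)}\exp\Big(\frac{\zeta_jh}{2\sigma}(a-a^\dagger)\Big).$$

Set

$$\mathsf W_\kappa=\prod_jW_j(x_j),\qquad y=\sum_j\big(a_j^\dagger a_j+\tanh^2(\sigma x_j)\big).$$

Then $\mathsf W_{\kappa+t}=e^{ty}\mathsf W_\kappa$. The weight fixes the initial vector, and it commutes with the isometries of the algorithm and with every $P_u$. Its inverse adjoint is the same weight with $(\kappa,\zeta)$ replaced by $(-\kappa,\bar\zeta)$. We need three further properties.

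**(i) The weight dominates the ordinary norm.** Take $\kappa=9$ and let $\beta=h\,\mathrm{Im}\,\zeta_j/\sigma$, so that $|\beta|\le3|h|$. For $p=(p_0,p_1)\in\mathbb C^2$,

$$\begin{aligned}\|W_j^{-1}p\|^2&\le e^{-18h^2}\Big[\cosh\beta\,\big(|p_0|^2+e^{-18}|p_1|^2\big)+2e^{-9}|\sinh\beta|\,|p_0p_1|\Big]\\&\le e^{-18h^2}(\cosh\beta+\sinh^2\beta)\|p\|^2 .\end{aligned}$$

Since $\cosh\beta+\sinh^2\beta\le\cosh2\beta\le e^{18h^2}$, we get $\|\mathsf W_9^{-1}\|\le1$.

**(ii) A first-order cancellation.** Define

$$E_j=W_j'W_j^{-1}+\tfrac12\zeta_jW_jX_jW_j^{-1},$$

where the prime denotes the derivative in $x$. At $x=0$ the two terms are $\frac12\zeta_j(e^{-\kappa}a\mp e^{\kappa}a^\dagger)$, so $E_j(0)=\zeta_je^{-\kappa}a$. Moreover, $E_j/\sigma$ is a smooth function of $(h,\zeta_j/\sigma,\kappa)$ on a compact set. Hence $E_j=\zeta_je^{-\kappa}a+O(\sigma|h|)$. Evaluating at $x_j$ gives

$$\sum_jE_j^\dagger E_j\le C\sigma^2y.\tag{9}$$

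**(iii) One cell has little effect.** Write $\mathsf W=\mathsf W_\kappa$. A subscript $[u]$ means that each $x_j$ is replaced by $x_j-\tau_j^u$, which gives an operator acting trivially on cell $u$. Uniformly in $x$ and $t$,

$$W_j(x+t)W_j(x)^{-1}=I+tW_j'(x)W_j(x)^{-1}+O(\sigma^2t^2).$$

Because $\sigma\sum_j|\tau_j^u|\le\mu$, it follows that

$$\mathsf W\mathsf W_{[u]}^{-1}=I+\sum_j\tau_j^u\,(W_j'W_j^{-1})_{[u]}+O(\mu^2)=I+O(\mu).\tag{10}$$

Let $Q=\sum_u|u\rangle\langle u|\otimes Q_u$. If all labels of a vector $v$ equal $|+\rangle$, then $Q_u\mathsf W_{[u]}v=0$. Applying (10) separately for each value of $u$ gives

$$\|Q\mathsf Wv\|\le C\mu\|\mathsf Wv\|.\tag{11}$$

### A.3 The conjugated oracle

The coefficients of degree $k$ in the power series of $R$ have total norm at most $(CM)^k$. Since the $H_j$ are traceless, the linear term is $\theta\cdot\mathbf H/2$. The operators $(W_jX_jW_j^{-1})_{[u]}$ commute with each other and have bounded norm. Therefore

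$$\mathsf W_{[u]}R(\theta+\zeta\circ X)\mathsf W_{[u]}^{-1}=R(\theta)+\tfrac12\sum_j\zeta_jH_j(W_jX_jW_j^{-1})_{[u]}+O(\mu^2),\tag{12}$$

and $R(\theta)=I+O(\mu)$.

We have $P_u\mathsf W^{-1}=P_u\mathsf W_{[u]}^{-1}$, and $\mathsf W_{[u]}$ commutes with $V_u$. Multiplying (10) by (12) and using (8) gives

$$\mathsf WR(\theta+\zeta\circ X)V_uP_u\mathsf W^{-1}=R(\theta)V_uP_u+\sum_jH_jV_uP_uE_j+Q_uO(\mu)+O(\mu^2).$$

With $I-P_u$ in place of $P_u$, the same two equations show that the left side is $O(1)(I-P_u)$. On vectors with at most $2L+1$ nonempty cells, these terms together contribute $O(\sqrt{L/D})=O(1/L)$ to the conjugate of $w$.

Put $\delta=\mu^2+1/L$, $w_0=|0\rangle-R(\theta)J$ and $\mathsf E=\sum_jH_jJE_j$. On such vectors we have shown that

$$\mathsf Ww(\zeta)\mathsf W^{-1}=w_0-\mathsf E+Q\,O(\mu)+O(\delta).\tag{13}$$

The same computation with $(-\kappa,\bar\zeta)$ gives (13) for $(\mathsf W^\dagger)^{-1}w(\bar\zeta)\mathsf W^\dagger$, with an operator $\mathsf E'$ in place of $\mathsf E$.

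By (7), $w_0^\dagger w_0\le2I$, so $\|I-w_0w_0^\dagger\|\le1$. By (7), (9) and the orthonormality of the terms,

$$\|\mathsf E\xi\|^2\le\sum_j\|E_j\xi\|^2\le C\sigma^2\|y^{1/2}\xi\|^2\tag{14}$$

for every $\xi$, and likewise for $\mathsf E'$. Since $y\le2M$, both operators are $O(\mu)$.

Let $\hat y=y+I$. We have $y_{[u]}\le y+2\mu\le\hat y$ and $y^{1/2}P_uV_u^\dagger=P_uV_u^\dagger y_{[u]}^{1/2}$. The Cauchy–Schwarz inequality over $u$ then gives $\|y^{1/2}w_0^\dagger\xi\|\le C\|\hat y^{1/2}\xi\|$. Together with (14), this yields

$$\|\mathsf Ew_0^\dagger\xi\|+\|\mathsf E'w_0^\dagger\xi\|\le C\sigma\|\hat y^{1/2}\xi\|.\tag{15}$$

### A.4 The effect of one query

Let $v$ and $v'$ be the vectors before and after a query. Put $\xi=\mathsf W_\kappa v$ and $\xi'=\mathsf W_{\kappa-1/L}v'$. Then

$$\|\mathsf W_{\kappa-1/(2L)}v'\|^2=\langle\xi',\mathsf W_\kappa v'\rangle=\big\langle\xi',\big(I-\mathsf W_\kappa w(\zeta)w(\bar\zeta)^\dagger\mathsf W_\kappa^{-1}\big)\xi\big\rangle .$$

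Both $\xi$ and $\xi'$ have at most $2L$ nonempty cells, and each factor of the query changes at most one cell. We may therefore substitute (13) and its counterpart. Both vectors satisfy (11), so the terms containing $Q$ contribute $O(\mu^2)\|\xi\|\|\xi'\|$. The term containing both $\mathsf E$ and $\mathsf E'$ obeys the same bound. The right side is thus

$$\langle\xi',(I-w_0w_0^\dagger)\xi\rangle+\langle\xi',\mathsf Ew_0^\dagger\xi\rangle+\langle\mathsf E'w_0^\dagger\xi',\xi\rangle+O(\delta)\|\xi\|\|\xi'\|.$$

By (15), its modulus is at most

$$(1+C\delta)\big(\|\xi\|+C\sigma\|\hat y^{1/2}\xi\|\big)\big(\|\xi'\|+C\sigma\|\hat y^{1/2}\xi'\|\big).$$

The Cauchy–Schwarz inequality and $I+\hat y/L\le e^{\hat y/L}$ give

$$\|\xi\|+C\sigma\|\hat y^{1/2}\xi\|\le\sqrt{1+C^2\sigma^2L}\;\|e^{\hat y/(2L)}\xi\|,$$

and the same holds for $\xi'$. Now $e^{y/(2L)}\xi=\mathsf W_{\kappa+1/(2L)}v$ and $e^{y/(2L)}\xi'=\mathsf W_{\kappa-1/(2L)}v'$. Cancelling one factor, we obtain

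$$\|\mathsf W_{\kappa-1/(2L)}v'\|\le e^{1/L}(1+C\delta)(1+C\sigma^2L)\,\|\mathsf W_{\kappa+1/(2L)}v\|.$$

Apply this inequality to the $L$ queries in turn, lowering the index of the weight from $10$ to $9$. The initial weighted norm is $1$. By property (i), the final vector has norm at most

$$e\,(1+C\delta)^L(1+C\sigma^2L)^L\le\exp\big(C(1+\mu^2L+\sigma^2L^2)\big).$$

Squaring proves Lemma 11. ∎
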